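# Sparse Recovery with Dependent and Noisy Variables: The Exact Cost of Deleting Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support recovery when $D$ variables share a latent parameter and are observed with noise. Call a decoder *monotone* if deleting variables that it did not select leaves its answer unchanged. The maximum likelihood decoder of Aksoylar and Saligrama, best subset selection, the lasso with a fixed penalty and orthogonal matching pursuit are monotone. For fixed sparsity $K$ and any known symmetric observation model, we determine the exact sample complexity of monotone decoders. It equals the sample complexity of arbitrary decoders when an adversary may delete irrelevant variables, and it replaces mutual information by a symmetrization cost. We then consider Gaussian regression with equal coefficients, constant correlation $\rho>0$, variable noise of variance $\nu$ and $K\to\infty$. Here we prove a lower bound that is quadratic in $\nu$, with a sharp constant when $\nu\ge 2(1-\rho)$. For $K=o(D)$ and no deletions, a non-monotone decoder has linear dependence on $\nu$.

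## 1 Introduction

Suppose an observation $Y$ depends on variables $X_1,\dots,X_D$ only through an unknown set $S$ of $K$ of them:
$$P(Y|X)=P(Y|X_S).\tag{1}$$
Aksoylar and Saligrama [1] study the recovery of $S$ from $N$ samples when the variables are IID given a latent parameter $\theta$. They describe the sample complexity by a mutual information formula, and they apply their bounds to regression in which only noisy copies $Z_k$ of the $X_k$ are seen.

Dependence and noise each preserve (1). Together they need not. The noisy variables outside $S$ carry information about $\theta$, and hence about $X_S$. A decoder that judges each candidate set by its own columns discards this information. We determine how much it loses.

For example, let $Y$ be the sum of $K$ Gaussian variables with correlation $\rho>0$, each observed in noise of large variance $\nu$. For growing $K=o(D)$, order $\nu K\log D$ samples suffice. Now let a helper delete all but one of the irrelevant variables. If the helper chooses that variable badly, every decoder needs order $\nu^2K\log D$ samples to find $S$ among the remaining $K+1$. A monotone decoder can only benefit from such help, so it needs that many samples without it.

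Our general condition has the form
$$N J_i> i\log D,\qquad i=1,\dots,K.\tag{2}$$
The right side is the logarithm of the number of ways to choose $i$ irrelevant variables. The quantity $J_i$ is the cost per sample of making them interchangeable with $i$ salient variables, as seen by someone who does not know $\theta$. It is at most the mutual information that appears in [1].

### 1.1 Related Work and Contributions

**An exact formula beyond the Markov property.** The general analyses in [1, 2, 3] assume (1) for the observed variables. Without that assumption, we show that (2) is the exact threshold for monotone decoders when $K$ is fixed. For finite alphabets with positive probabilities, we also determine when it agrees with the formula of [1].

**Lower bounds for subset selection.** Gao and Aragam [7] prove that best subset selection is minimax optimal for dependent Gaussian designs observed without error. Our results show that, with noisy variables, it can lose an arbitrarily large factor. The same holds for every other way of scoring subsets.

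**The quadratic noise factor.** Chen and Caramanis [4] prove a sufficient condition with the factor $(1+\nu)^2$ for their support-OMP algorithm with independent columns. Related guarantees for a corrected lasso are in [5], and minimax bounds for estimation are in [6]. In [1] the factor is reduced to order $1+\nu$, also for correlated columns. We show that this reduction is impossible for monotone decoders under constant correlation, including the decoder of [1].

**Helpful adversaries.** Monotone adversaries come from semirandom graph models [8], and Moitra, Perry and Wein [9] showed that they can move the threshold for community detection. The semirandom sparse recovery model of [10] adds measurements, whereas ours deletes variables. We know of no earlier threshold for this model.

Several of our tools are borrowed. Symmetrization is the classical converse for arbitrarily varying channels [11]. Our selection lemma is a form of soft covering [12], and decoding by pairwise tests follows robust estimation [13]. Estimating a latent factor from all the columns is standard in factor-adjusted regression [14]. Thresholds involving $(\sqrt{\log K}+\sqrt{\log D})^2$ are familiar from correlation screening [15].

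### 1.2 Problem setup

**Notation.** Logarithms are natural and KL is relative entropy. A superscript $N$ collects the samples. Alphabets are Polish spaces. Limits are as $D\to\infty$, and "whp" means with probability tending to one.

**Problem setup.** A *decoder* is a family of maps $\hat S_A(Y^N,Z_A^N)$, one for each $A\subseteq[D]$. It may depend on $K$, $D$ and all the distributions, and it may declare failure. Its error probability without deletions is $P(E)=\Pr[\hat S_{[D]}\ne S]$.

A *deletion rule* sees $(S,\theta^N,Y^N,Z^N)$ and chooses, possibly at random, a set $A\supseteq S$ to retain. The decoder then errs if $\hat S_A\neq S$. Our lower bounds under deletion allow randomized decoders.

A decoder is *monotone* if, for every $K$-set $T$,
$$\hat S_{[D]}=T\ \text{ and }\ T\subseteq A\quad\Longrightarrow\quad \hat S_A=T.$$
For such a decoder, the error probability under any deletion rule is at most $P(E)$. Any decoder that maximizes a score $g_T(Y^N,Z_T^N)$ over $K$-sets $T$, breaking ties in a fixed order, is monotone. This includes the maximum likelihood (ML) decoder of [1], whose score is $P(Y^N|Z_T^N)$.

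## 2 Recovery and Error Bounds

We assume that the samples are IID given $S$ and satisfy the following.

- **(B1) Uniform support.** $S$ is uniform among the $K$-subsets of $[D]$.
- **(B2) Conditionally IID variables.** Given $\theta$, the variables $Z_1,\dots,Z_D$ are IID with law $Q_\theta$.
- **(B3) Symmetric observations.** Given $(\theta,Z)$, the observation is drawn from a known kernel $P(Y|Z_S,\theta)$ that is symmetric in the entries of $Z_S$.

These hold when a known symmetric model from [1] has its variables passed independently through a common noisy channel. The observed variables satisfy (1) if the kernel in (B3) does not depend on $\theta$.

### 2.1 Recovery Conditions

Split $S$ into $\mathcal S^1$ and $\mathcal S^2$ of sizes $i$ and $K-i$. Put
$$U=(Y,Z_{\mathcal S^2}),\qquad V=Z_{\mathcal S^1},$$
and let $V'$ consist of $i$ variables outside $S$. Write $P_i$ for the law of $(\theta,U,V,V')$ in one sample. Let $\Gamma_i$ be the set of laws $\pi$ of this quadruple such that

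1. $(\theta,U,V)$ has the same law as under $P_i$;
2. $(U,V,V')$ and $(U,V',V)$ have the same law.

Define
$$J_i=\inf_{\pi\in\Gamma_i}\mathrm{KL}(\pi\|P_i),\qquad c^*=\max_{1\le i\le K}\frac{i}{J_i}\in[0,\infty].$$

**Theorem 2.1.** *Assume (B1)–(B3), with $K$ and all distributions fixed. Let $N=\lceil c\log D\rceil$ with $c>0$.*

*(a) If $c>c^*$, some monotone decoder has $P(E)\to0$. It therefore succeeds whp under every deletion rule.*

*(b) If $c<c^*$, there is a deletion rule that retains at most $2K$ variables and under which every decoder errs with probability at least $1/2-o(1)$. Hence every monotone decoder has $P(E)\ge1/2-o(1)$.*

**Interpretation.** Among about $D^i$ tuples of irrelevant columns, one can find a tuple that imitates $\pi$ when $N\,\mathrm{KL}(\pi\|P_i)<i\log D$. Condition 1 says that the salient data cannot be altered. Condition 2 says that the imitation cannot be detected without $\theta$.

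The formula of [1] uses $I_i=I(Z_{\mathcal S^1};Y|Z_{\mathcal S^2},\theta)$. Taking $V'$ to be a conditionally independent copy of $V$ given $(\theta,U)$ gives a law $\pi^\circ\in\Gamma_i$ of cost $I_i$. Thus $J_i\le I_i$. The next theorem says when nothing is lost.

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose all alphabets are finite, $(\theta,Y,Z_S)$ has full support, and $I_K>0$. Then $c^*\ge \max_i i/I_i=K/I_K$, with equality if and only if*
$$P(y|z_S,\theta)=f(y,z_S)\,g(y,\theta)\tag{3}$$
*for some positive functions $f,g$. If $Y$ is binary, (3) holds if and only if the kernel does not depend on $\theta$. If the laws $Q_\theta$ are distinct, then for every $c>K/I_K$ some decoder has $P(E)\to0$ without deletions.*

For binary observations in this setting, the Markov property is therefore exactly the condition under which monotone decoders attain the formula of [1].

## 3 Applications

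### 3.1 Sparse linear regression with noisy variables

We take the correlated model of [1] with equal coefficients:
$$X_k=\mu+\xi_k,\qquad Z_k=X_k+\zeta_k,\qquad Y=\sum_{k\in S}X_k+W.$$
Here $\mu,\xi_k,\zeta_k,W$ are independent centered Gaussians with variances $\rho$, $1-\rho$, $\nu$ and $Kw$, and $\theta=\mu$. The parameters $0<\rho<1$, $\nu>0$ and $w\ge0$ are fixed. In the normalization of [1], with coefficients $\sigma$, one has $Kw=N/(\sigma^2\,\mathrm{SNR})$. Write
$$a=1-\rho,\qquad t=a+\nu.$$

For fixed $K$, the following lemma makes Theorem 2.1 explicit.

**Lemma 3.1.** *Let $H=\sum_{k\in\mathcal S^1}Z_k$, $p=\mathrm{Var}(H|U)/(it)$ and $q=i\,\mathrm{Var}(\mu|U)/t$. Then*
$$J_i=\frac{ia^2}{2t\,\mathrm{Var}(Y|Z_{\mathcal S^2})}+\frac12\min_{0\le r<1}\Big[p+q-2r\sqrt{pq}-1-\log\big(p(1-r^2)\big)\Big].$$

For growing $K$ we obtain a lower bound with error probability tending to one. Put
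$$\Lambda=\big(\sqrt{2\log K}+\sqrt{2\log D}\big)^2,\qquad N^*=\frac{(1-\rho+\nu)(\nu+w)}{(1-\rho)^2}\,K\Lambda .$$

**Theorem 3.1.** *Let $K\to\infty$ with $K\le D/2$, and fix $\epsilon\in(0,1)$.*

*(a) If $N\le(1-\epsilon)N^*$, there is a deletion rule that retains $K+1$ variables and under which every decoder errs whp. Hence every monotone decoder has $P(E)\to1$.*

*(b) If $\nu\ge2(1-\rho)$ and $N\ge(1+\epsilon)N^*$, the monotone decoder that minimizes $\|Y^N-\sum_{k\in T}Z_k^N\|$ over $K$-sets $T$ has $P(E)\to0$.*

*(c) Let $\bar Z=D^{-1}\sum_kZ_k$. If $K=o(D)$ and*
$$N\ge(1+\epsilon)\,\frac{1-\rho+w}{\nu+w}\,N^*,$$
*then selecting the $K$ largest values of $\langle Z_k^N,\,Y^N-K\bar Z^N\rangle$ has $P(E)\to0$ without deletions.*

For $K=o(D)$, monotonicity thus costs a factor of at least $(\nu+w)/(1-\rho+w)$, which is unbounded in $\nu$.

**Remark 3.1.** Theorem 3.4 and Remark 3.2 of [1] give a sample size linear in $\nu$, derived from their bound for the ML decoder. The derivation uses $P(Y|Z_S)=P(Y|Z_S,\mu)$, which fails when $\rho\nu>0$. Part (a), with $K=\lceil\sqrt D\rceil$, shows that the linear dependence is false for that decoder. This holds at every SNR: the deletion rule for $w=0$ also defeats noisier observations, since a decoder could add the noise itself. Part (c) recovers the linear dependence with a different decoder.

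### 3.2 Group testing with misrecorded pools

Let the $X_k$ be Bernoulli$(\theta)$, where $\theta$ takes two values in $(0,1)$. Obtain $Z_k$ from $X_k$, and $Y$ from $\bigvee_{k\in S}X_k$, by independent flips with probabilities in $(0,1/2)$. The product $\prod_{k\in S}\Pr[X_k=0|Z_k,\theta]$ is strictly decreasing in $\theta$, so the kernel in (B3) depends on $\theta$. By Theorem 2.2, monotone decoders are strictly suboptimal for every fixed $K$.

## 4 Comparison with Practical Algorithms

**Lasso and subset selection.** Suppose a decoder returns the support of the unique minimizer of an objective $\Phi(\beta)$, where $\Phi(\beta)$ uses only $Y^N$ and the columns in the support of $\beta$. On a retained set $A$, minimize over vectors supported in $A$. A global minimizer supported in $A$ is still the minimizer, so the decoder is monotone. This covers best subset selection with any information criterion. It also covers the lasso and the global minimizer of the corrected lasso [5], with tuning parameters chosen without the data.

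**Support-OMP.** The algorithm of [4] makes $K$ greedy choices, each based on the current residual. Deleting columns that it never chooses changes none of these choices, so it is monotone.

In the model of Section 3.1, all of these methods fail below $N^*$. The bound does not directly cover procedures that threshold a denser estimate or tune on the whole matrix. It does apply to any guarantee for them that remains valid under deletions.

## 5 Discussion

With dependent and noisy variables, there are two sample complexities. For finite models with an identifiable latent parameter, the formula of [1] is attained by a decoder that first estimates that parameter from all the variables. Monotone decoders are governed by $J_i$, as are decoders that must work after an arbitrary screening step that retains $S$.

Three cases remain open. Theorem 2.1 requires fixed $K$ and a symmetric kernel. The lower bound of Theorem 3.1 is matched only for $\nu\ge2(1-\rho)$. Our Gaussian results concern equal coefficients, so they do not cover the random signs used in the experiments of [1].

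## Appendix

### A selection lemma

Let $\Omega$ collect $(S,\theta^N,Y^N,Z_S^N)$ and any auxiliary randomness. Given $\Omega$, the columns outside $S$ are IID.

For an $i$-set $T$ disjoint from $S$, let $L(T)\ge0$ be a fixed function of $\Omega$ and $Z_T^N$, symmetric in the columns, with $E[L(T)|\Omega]=1$. For $B\subseteq T$ put $L(B)=E[L(T)|\Omega,Z_B^N]$. The *planted law* chooses $T$ uniformly and reweights the data by $L(T)$.

**Lemma A.1.** *Fix $i$ and $\eta>0$, and let $K\le D/2$. Suppose that, whp under the planted law,*
$$L(B)\le D^{(1-\eta)|B|}\quad\text{for all nonempty }B\subseteq T.\tag{A.1}$$
*Given the actual data, choose $T$ with probability proportional to $L(T)$, or uniformly if all weights vanish. Then the joint law of the data and $T$ is within total variation $o(1)$ of the planted law.*

*Proof.* Let $\bar L(T)$ be $L(T)$ times the indicator of (A.1). Let $M$ and $\bar M$ be the averages of $L$ and $\bar L$ over all $T$. Then $E[M|\Omega]=1$, and $E[M-\bar M]\to0$ by hypothesis.

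Disjoint sets give conditionally independent terms. If $T\cap T'=B$ has size $j\ge1$, conditioning on $Z_B^N$ gives
$$E[\bar L(T)\bar L(T')|\Omega]\le E\big[L(B)^2\mathbf 1\{L(B)\le D^{(1-\eta)j}\}\,\big|\,\Omega\big]\le D^{(1-\eta)j}.$$
A fraction $O(D^{-j})$ of the pairs overlap in $j$ elements. Hence $\mathrm{Var}(\bar M|\Omega)=O(D^{-\eta})$, and so $E|M-1|\to0$.

Relative to the actual data with a uniform $T$, the two laws have densities $L(T)/M$ and $L(T)$, where $0/0=1$. Their $L^1$ distance is $E|M-1|$. ∎

### Proof of Theorem 2.1

**Sufficiency.** For each $i$ choose $r$ with $i/c<r<J_i$. Let $\mathcal C$ be the set of laws that satisfy condition 1 and have $\mathrm{KL}(\pi\|P_i)\le r$. It contains $P_i$. It is convex and weakly compact, because relative entropy on a Polish space is convex and has weakly compact sublevel sets [16, Lemma 1.4.3].

The image of $\mathcal C$ under $\pi\mapsto\pi_{UVV'}-\pi_{UV'V}$ is convex and weakly compact, and it excludes $0$ because $r<J_i$. By Hahn–Banach separation there are a bounded continuous $f$ and $\gamma>0$ such that $h(u,v,v')=f(u,v,v')-f(u,v',v)$ satisfies
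$$E_\pi h\ge\gamma\qquad\text{for all }\pi\in\mathcal C.\tag{A.2}$$
The set $\mathcal C$ is invariant under separate permutations of $Z_{\mathcal S^2}$, $V$ and $V'$. By averaging we may assume that $h$ is invariant too.

For $s\ge0$ define
$$\psi(s)=-E\log E_{P_i}[e^{-sh}|\theta,U,V],\qquad \frac{d\pi_s}{dP_i}=\frac{e^{-sh}}{E_{P_i}[e^{-sh}|\theta,U,V]}.$$
Then $\pi_s$ satisfies condition 1, $\psi'(s)=E_{\pi_s}h$, and $\mathrm{KL}(\pi_s\|P_i)=\psi(s)-s\psi'(s)$.

We claim that $\psi(s)\ge r$ for some $s$. Otherwise $\psi'(s)\ge0$ implies $\pi_s\in\mathcal C$, and hence $\psi'(s)\ge\gamma$. Since $\psi'$ is continuous and $\psi'(0)\ge\gamma$, we get $\psi'\ge\gamma$ everywhere. Then $\psi$ is unbounded, a contradiction. Fix such an $s$, and write $h_i$ for $h$.

For $K$-sets $T_1,T_2$ with $|T_1\setminus T_2|=i$, say that $T_1$ *beats* $T_2$ if
$$\sum_{n=1}^N h_i\big((Y^{(n)},Z^{(n)}_{T_1\cap T_2}),\,Z^{(n)}_{T_1\setminus T_2},\,Z^{(n)}_{T_2\setminus T_1}\big)>0.$$
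Two sets cannot beat each other. The decoder outputs the $K$-subset of $A$ that beats all the others, if there is one. It is monotone.

Fix $\mathcal S^1$ and condition on $\Omega$. By the Chernoff bound, $S$ fails to beat a given $\mathcal S^2\cup T$ with probability at most
$$\prod_n E_{P_i}[e^{-sh_i}|\theta^{(n)},U^{(n)},V^{(n)}].$$
This product does not depend on $T$, and by the law of large numbers it is whp at most $e^{-N(r-o(1))}$. There are at most $D^i$ sets $T$ and $2^K$ sets $\mathcal S^1$. Since $cr>i$, a union bound gives $P(E)\to0$.

**Necessity.** Choose $i$ and $\pi\in\Gamma_i$ with $d=\mathrm{KL}(\pi\|P_i)<i/c$. Permuting $Z_{\mathcal S^2}$, $V$ and $V'$ by independent uniform permutations keeps $\pi$ in $\Gamma_i$ and does not increase $d$. So assume $\pi$ is invariant under these permutations.

Let $d_j$ be the relative entropy when only $j$ coordinates of $V'$ are kept. Then $d_0=0$, $d_i=d$, and
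$$d_j-d_{j-1}=E_\pi\,\mathrm{KL}\big(\pi_{V'_j|\theta,U,V,V'_1,\dots,V'_{j-1}}\,\big\|\,Q_\theta\big).$$
By symmetry and convexity these increments are nondecreasing. Hence $d_j\le jd/i$.

The deletion rule chooses $\mathcal S^1\subseteq S$ uniformly among $i$-sets and uses the weights
$$L(T)=\prod_n\frac{d\pi}{dP_i}\big(\theta^{(n)},U^{(n)},V^{(n)},Z_T^{(n)}\big).$$
Under the planted law, $N^{-1}\log L(B)\to d_{|B|}$ in probability. Since $cd/i<1$, (A.1) holds for some $\eta>0$. The rule selects $T$ as in Lemma A.1 and retains $A=S\cup T$.

It remains to bound the success probability under the planted law. There $(\mathcal S^2,\mathcal S^1,T)$ is a uniform triple of disjoint sets, independent of the $N$ samples from $\pi$. Exchanging $(\mathcal S^1,V^N)$ with $(T,V'^N)$ leaves the decoder's input unchanged. By condition 2, it also preserves the joint law of the index sets and $(U^N,V^N,V'^N)$. The decoder is therefore as likely to output $\mathcal S^2\cup T$ as $S$, and it succeeds with probability at most $1/2$. ∎

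### Proof of Theorem 2.2

Take $S=[K]$. By conditional independence,
$$I_i-I_{i-1}=I(Z_i;Y,Z_{i+1},\dots,Z_K|\theta),$$
which is nonincreasing in $i$ by symmetry. So $\max_i i/I_i=K/I_K$, and $J_K\le I_K$ gives $c^*\ge K/I_K$.

Let $\imath(\theta,u,v)=\log[P(y|z_S,\theta)/P(y|z_{\mathcal S^2},\theta)]$. Since $E_{P_i}e^{\imath(\theta,U,V')}=1$, Jensen's inequality gives, for $\pi\in\Gamma_i$,
$$\mathrm{KL}(\pi\|P_i)\ge E_\pi\,\imath(\theta,U,V').$$
Under (3), $\imath$ is a function of $(u,v)$ plus a function of $(\theta,u)$. Since $(U,V')$ and $(U,V)$ have the same law under $\pi$, the right side equals $I_i$. Thus $J_i=I_i$ for all $i$.

Conversely, suppose $c^*=K/I_K$. Then $J_K=I_K$, so $\pi^\circ$ is a minimizer for $i=K$. It has full support, and the constraints defining $\Gamma_K$ are affine. Lagrange multipliers therefore give
$$\imath(\theta,y,v')=\log\frac{d\pi^\circ}{dP_K}=\phi(\theta,y,v)+h(y,v,v')$$
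for some functions $\phi,h$. Fixing $v$ yields (3).

For binary $Y$, (3) implies $f(0,z)g(0,\theta)+f(1,z)g(1,\theta)=1$ for all $z,\theta$. If all the vectors $f(\cdot,z)$ were proportional, the kernel would not depend on $z$, and $I_K$ would be zero. So two of them are linearly independent. They determine $g(\cdot,\theta)$ uniquely, and it does not depend on $\theta$.

Finally, suppose the $Q_\theta$ are distinct. The empirical distribution of each row of $Z^N$ identifies $\theta^{(n)}$ with error probability exponentially small in $D$. So whp the decoder may replace $Y$ by $(Y,\theta)$. Then $\imath$ is a function of $(u,v)$ alone, the argument above gives $J_i=I_i$, and Theorem 2.1(a) applies. ∎

### Proof of Lemma 3.1

In the remaining proofs, $G_k=\xi_k+\zeta_k$ and $G_B=\sum_{k\in B}G_k$. Thus $Z_k=\mu+G_k$ and $\mathrm{Var}(G_k)=t$.

Put $m=E[H|U]$ and $\hat\mu=E[\mu|U]$. The sum $G_{\mathcal S^1}$ is independent of $Z_{\mathcal S^2}$ and has covariance $ia$ with $Y$. Hence
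$$E(m-i\hat\mu)^2=E\big(E[G_{\mathcal S^1}|U]\big)^2=\frac{i^2a^2}{\mathrm{Var}(Y|Z_{\mathcal S^2})}.$$

Let $\pi\in\Gamma_i$, and let $H'$ be the sum of the coordinates of $V'$. Given $U$, it has the same law as $H$. Let $r$ be the correlation of $H'-m$ and $\mu-\hat\mu$. Then
$$E(H'-i\mu)^2=E(m-i\hat\mu)^2+it\,(p+q-2r\sqrt{pq}).$$
The best linear predictor of $H'-m$ from $\mu-\hat\mu$ has error variance $itp(1-r^2)$. So the differential entropy of $H'$ given $(\mu,U)$ is at most $\frac12\log(2\pi e\,itp(1-r^2))$. Under $P_i$, the conditional law of $H'$ is $\mathcal N(i\mu,it)$. Data processing now bounds $\mathrm{KL}(\pi\|P_i)$ below by the stated expression at $r$. Negative $r$ only increases that expression.

For equality, take
$$H'=m+r\sqrt{p/q}\;i(\mu-\hat\mu)+\sqrt{itp(1-r^2)}\,g$$
with a fresh standard normal $g$. Draw the component of $V'$ orthogonal to the all-ones vector independently, with its law under $P_i$. The corresponding component of $V$ has that same law and is independent of $(\mu,U,H)$. Given $U$, the pair $(H,H')$ is Gaussian with equal means and variances, so it is exchangeable. This law lies in $\Gamma_i$ and attains the bound. ∎

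### Proof of Theorem 3.1

Inside norms and inner products, each variable stands for its vector of $N$ samples.

**Part (a).** Put $C=K\rho+a$ and $b=C/(C+\nu)$. For $k\in S$ we have $\mathrm{Cov}(Y,Z_k)=C$, and $E[Y|Z_S]=b\sum_{k\in S}Z_k$. The residual $F=Y-E[Y|Z_S]$ is independent of $Z_S$, with
$$v:=\mathrm{Var}(F)=K(w+b\nu)\sim K(w+\nu),\qquad \mathrm{Cov}(\mu,F)=K\rho(1-b)\le\nu.$$

For $\kappa\in[0,1]$ and a fresh standard normal $g$, define a decoy variable
$$Z^{[\kappa]}=\mu+\kappa\frac av F+\sqrt{t_1}\,g,\qquad t_1=t-\frac{a^2+2aK\rho(1-b)}{v}=t-O(1/K).$$
For $k\in S$, direct calculation gives
$$\mathrm{Var}(Z^{[1]})=\rho+t,\qquad \mathrm{Cov}(Z^{[1]},Z_k)=\rho,\qquad \mathrm{Cov}(Z^{[1]},Y)=C.$$
These are the moments of a salient variable. So the Gaussian law of $(Y,Z_S,Z^{[1]})$ is invariant under permutations of its $K+1$ variables.

Let $\mathbb P_\kappa$ be the experiment in which a uniformly chosen irrelevant column is replaced by $N$ samples of $Z^{[\kappa]}$, and only that column and $S$ are retained. Under $\mathbb P_1$, every decoder succeeds with probability at most $1/(K+1)$.

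Now choose $\kappa=\sqrt{2\log D/\Lambda}$, so that $1-\kappa=\sqrt{2\log K/\Lambda}$. Since $N\le(1-\epsilon)N^*$, whp
$$\frac{a^2\|F\|^2}{v^2t}\le(1-\epsilon+o(1))\Lambda.\tag{A.3}$$

*A deletion rule can imitate $\mathbb P_\kappa$.* Put $m=\kappa aF/v$ and $x=t_1/t$. Let $L$ be the density of $\mathcal N(\mu^N+m^N,t_1I)$ with respect to $\mathcal N(\mu^N,tI)$. Under the planted law,
$$\log L=\frac{\|m\|^2}{2t}+\frac{\sqrt{t_1}}t\langle m,g\rangle+\frac12\Big[N\log\frac1x-(1-x)\|g\|^2\Big].$$
By (A.3), the first term is whp at most $(1-\epsilon+o(1))\log D$, and the second is $O_P(\sqrt{\log D})$. The third has mean and variance $O(N/K^2)=o(\log D)$. Hence $L\le D^{1-\epsilon/2}$ whp. Lemma A.1 with $i=1$ gives a deletion rule whose experiment is within total variation $o(1)$ of $\mathbb P_\kappa$.

*Recovery fails under $\mathbb P_\kappa$.* Given $(Y,Z_S)$, the decoy is Gaussian with mean $E[\mu|Y,Z_S]+\kappa aF/v$. Its variance is at least $t_1$ and does not depend on $\kappa$. Let $\ell$ be the log-likelihood ratio of $\mathbb P_\kappa$ to $\mathbb P_1$ for the labels and retained data. Under $\mathbb P_\kappa$, given $(Y^N,Z_S^N)$, it has law $\mathcal N(\delta/2,\delta)$, where whp
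$$\delta\le\frac{(1-\kappa)^2a^2\|F\|^2}{v^2t_1}\le2(1-\epsilon+o(1))\log K.$$
Therefore $\ell\le(1-\epsilon/2)\log K$ whp. By a change of measure, every decoder satisfies
$$\mathbb P_\kappa[\hat S_A=S]\le o(1)+\frac{K^{1-\epsilon/2}}{K+1}\to0.$$

**Part (b).** Put $R=Y-\sum_{k\in S}Z_k=W-\sum_{k\in S}\zeta_k$, which has variance $v_*=K(\nu+w)$. Replacing $\mathcal S^1\subseteq S$ by an $i$-set $T$ outside $S$ changes the residual to $R+\Delta$, where $\Delta=G_{\mathcal S^1}-G_T$. We show that whp $\|R+\Delta\|>\|R\|$ for all such replacements.

The hypotheses give $Na^2\ge(1+\epsilon)tv_*\Lambda$. Since $t\nu/a^2\ge6$, they also give $N\ge12K\log D$. We use the following bounds for a chi-square variable with $N$ degrees of freedom [17, Lemma 1]:
$$\Pr[\chi^2_N\le N-2\sqrt{Nx}]\le e^{-x},\qquad \Pr[\chi^2_N\ge N+2\sqrt{Nx}+2x]\le e^{-x}.$$
Fix $\eta>0$ with $t\sqrt\eta<a\,(1-(1+\epsilon)^{-1/2})$.

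*Case $i\le\eta K$.* Given $R^N$, the inner product $\langle R,G_k\rangle$ is Gaussian with mean $-\nu\mathbf 1\{k\in S\}\|R\|^2/v_*$ and variance at most $t\|R\|^2$. Whp, the deviations from the mean are at most $\|R\|\sqrt{2t\log K}$ on $S$ and $\|R\|\sqrt{2t\log D}$ outside $S$. Also $\|R\|^2=(1+o(1))Nv_*$. So whp, for all replacements,
$$\langle R,\Delta\rangle\ge-iN\big(\nu+a(1+\epsilon)^{-1/2}+o(1)\big).$$

Next, $\|\Delta\|^2/(2it)$ is $\chi^2_N$. Take $x=3i\log D$ and a union bound over at most $D^{2i}$ replacements for each $i$. Whp, $\|\Delta\|^2\ge2itN(1-\sqrt\eta)$ for all of them. Since $t-\nu=a$, our choice of $\eta$ gives $\|\Delta\|^2+2\langle R,\Delta\rangle>0$.

*Case $i>\eta K$.* The variable $B=R+G_{\mathcal S^1}$ has variance $v_*+i(a-\nu)$. Since $K/N\to0$, whp $\|B\|^2/N$ is within a factor $1+o(1)$ of this variance for all $2^K$ sets $\mathcal S^1$, including the empty set. Condition on $\Omega$ in this event, and put
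$$\lambda=a/t\le\tfrac13,\qquad s=\lambda/v_*,\qquad y=sit=ia/v_*\le\tfrac12 .$$
The vector $G_T^N$ is $\mathcal N(0,itI)$ and independent of $\Omega$. The Chernoff bound gives
$$\Pr\big[\|B-G_T\|\le\|R\|\,\big|\,\Omega\big]\le(1+y)^{-N/2}\exp\Big(\frac{s\|R\|^2}2-\frac{s\|B\|^2}{2(1+y)}\Big).$$
Since $s\,\mathrm{Var}(B)=\lambda+(2\lambda-1)y$, the right side equals
$$\exp\Big(-\frac N2\Big[\log(1+y)-\frac{(1-\lambda)y}{1+y}+o(1)\Big]\Big).$$

The function $(1+y)\log(1+y)-y$ vanishes at $0$ together with its derivative, and its second derivative is at least $2/3$ on $[0,1/2]$. So it is at least $y^2/3\ge\lambda y^2$. Equivalently,
$$\log(1+y)-\frac{(1-\lambda)y}{1+y}\ge\lambda y.$$
Here $y$ is bounded away from zero, and
$$\frac{N\lambda y}2=\frac{Nia^2}{2tv_*}\ge(1+\epsilon)\,i\log D.$$
Each replacement therefore causes an error with probability at most $D^{-(1+\epsilon/2)i}$ for large $D$. There are at most $2^KD^i\le(2^{1/\eta}D)^i$ replacements of size $i$, and the union bound tends to zero.

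**Part (c).** The variable $\tilde Y=Y-K\bar Z$ equals $\sum_{k\in S}\xi_k+W-(K/D)G_{[D]}$. Since $K=o(D)$,
$$\tilde v:=\mathrm{Var}(\tilde Y)\sim K(a+w),\qquad \mathrm{Cov}(G_k,\tilde Y)=a\mathbf 1\{k\in S\}-Kt/D.$$
Ranking by $\langle Z_k,\tilde Y\rangle$ is the same as ranking by $\langle G_k,\tilde Y\rangle$. Given $\tilde Y^N$, the latter are Gaussian with variances at most $t\|\tilde Y\|^2$. Their means on $S$ exceed their means outside $S$ by $a\|\tilde Y\|^2/\tilde v$.

Whp, the largest deviation on $S$ and the largest deviation outside $S$ sum to at most $\|\tilde Y\|\sqrt{t\Lambda}$. Also $\|\tilde Y\|^2=(1+o(1))N\tilde v$. The hypothesis is $Na^2\ge(1+\epsilon)tK(a+w)\Lambda$, so the gap between the means exceeds this sum. ∎

## References

1. C. Aksoylar and V. Saligrama. Sparse recovery with linear and nonlinear observations: dependent and noisy data. arXiv:1403.3109.
2. C. Aksoylar, G. Atia and V. Saligrama. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. arXiv:1304.0682.
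3. J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. arXiv:1501.07440.
4. Y. Chen and C. Caramanis. Orthogonal matching pursuit with noisy and missing data: low and high dimensional results. arXiv:1206.0823.
5. P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.
6. A. Belloni, M. Rosenbaum and A. Tsybakov. Linear and conic programming estimators in high-dimensional errors-in-variables models. arXiv:1408.0241.
7. M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
8. U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 2001.
9. A. Moitra, W. Perry and A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
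10. J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002.
11. I. Csiszár and P. Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Trans. Inf. Theory*, 1988.
12. P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
13. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
14. A. Kneip and P. Sarda. Factor models and variable selection in high-dimensional regression analysis. *Ann. Statist.*, 2011.
15. A. Fletcher, S. Rangan and V. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory*, 2009.
16. P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
17. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
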